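\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1.}}

\title[Scaling Limits of the Columns of Character Tables]{Scaling Limits of the Columns of the Linear and Spin Character Tables}
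\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The squared entries of a column of the linear or spin character table of $S_n$ define a probability measure on partitions, which is the Plancherel measure for the identity class. We compare every column with a Hermitian Schur or shifted Schur measure whose Miwa variables have random phases. This determines all subsequential limit shapes and position-averaged bulk limits, for arbitrary cycle types. The limit shape is random exactly when the lengths of size $O(\sqrt n)$ that carry a positive proportion of the points satisfy an integer relation. At the edge, we find the first row to leading order when all cycles have length at most $\sqrt n/(\log n)^2$. We obtain Airy fluctuations about a random edge when the lengths form a fixed finite set with greatest common divisor one, each carrying a positive proportion of the points. For the classes $1^{k^5m}k^m$, the lower end of the law of the first row is multicritical of degree four.
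\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Each column of the character table of the symmetric group defines a \emph{random partition}. Let $\mu$ be a partition of $n$ with $m_k$ parts equal to $k$, and put $z_\mu=\prod_k k^{m_k}m_k!$. By the orthogonality of characters,
\[
 \PP_\mu(\lambda)=\frac{\chi^\lambda(\mu)^2}{z_\mu}
\]
is a probability measure on partitions of $n$, which we call the \emph{column measure}. When all parts of $\mu$ are odd, there is also a \emph{spin column measure} on strict partitions. It gives $\lambda$ the mass $\sum_\zeta|\zeta(\mu)|^2/z_\mu$, where $\zeta$ runs over the one or two irreducible spin characters labelled by $\lambda$.

The column $\mu=(1^n)$ is the Plancherel measure. Its \emph{limit shape} is due to Logan and Shepp \cite{LS} and Vershik and Kerov \cite{VK}, and its \emph{bulk} and \emph{edge scaling limits} are the discrete sine and Airy processes \cite{BDJ,BOO,Jo01}. For the spin counterparts see Ivanov \cite{Iv} and Matsumoto \cite{Mat}. A rectangular class $(k^m)$ reduces to Plancherel measures through the $k$-quotient (cf.\ \cite{Ra}). General columns occur in the expansion of unitary matrix models \cite{Mur}, and Bravyi, Gosset, Havlicek and Schatzki \cite{BGHS} gave a quantum algorithm for sampling from them. We are not aware of earlier scaling limits for general cycle types.

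A different generalisation of the Plancherel measure is given by the \emph{Schur measures} of Okounkov \cite{Ok01} and the \emph{shifted Schur measures} of Tracy and Widom \cite{TW}. Their Hermitian versions are the distributions of coherent states of free fermions, and their limit shapes are known for a fixed regular symbol \cite{Ok03,Moll,AK}. Special choices of the Miwa variables make the edge \emph{multicritical}, with the higher-order Tracy--Widom laws of \cite{LMS}. This was shown by Betea, Bouttier and Walsh \cite{BBW} and Kimura and Zahabi \cite{KZ} for Schur measures, and by Aida and Kimura \cite{AK} for shifted Schur measures. These choices are not Schur positive, so one may ask where such measures occur in representation theory. We show that the Hermitian measures, with complex Miwa variables, are the components into which a column of the character table splits as $n\to\infty$.

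\subsubsection*{Summary of results}
We treat both tables at once, writing $\kappa=1$ in the linear case and $\kappa=2$ in the spin case. For $\kappa=2$, all cycle lengths are odd and all $\lambda$ are strict. A partition is encoded by a subset $X(\lambda)$ of a lattice $\LL$:
\[
 X(\lambda)=\{\lambda_i-i+1\}_{i\ge1}\subset\LL=\ZZ\quad(\kappa=1),\qquad
 X(\lambda)=\{\lambda_i\}_{i\le\ell(\lambda)}\subset\LL=\ZZ_{>0}\quad(\kappa=2).
\]
Put $L=\sqrt{\kappa n}$, and let $c_k=km_k/n$ be the proportion of points lying in $k$-cycles. Take independent uniform phases $\varphi_k\in\TT=\RR/2\pi\ZZ$, and define the Miwa variables and the \emph{symbol} of $\mu$ by
\begin{equation}\label{eq:t}
 t_k=\sqrt{\frac{m_k}{\kappa k}}\,e^{-\ii\varphi_k},\qquad
 D(\theta)=2\sum_k\sqrt{c_k}\cos(k\theta+\varphi_k).
\end{equation}
Let $\PP_t(\lambda)$ be proportional to $|s_\lambda(t)|^2$ for $\kappa=1$ and to $P_\lambda(\bar t)Q_\lambda(t)$ for $\kappa=2$. Let $\bar\PP_\mu$ be the average of $\PP_t$ over the phases. We write $\rho_\mu(A)$, $\rho_t(A)$ and $\bar\rho_\mu(A)$ for the probability that $A\subset X(\lambda)$ under the three measures. Our first result has no assumption on the cycle type.

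\begin{theorem}[Theorem~\ref{thm:compare}]
For all $n\ge2$, all $\mu\vdash n$ and all $A\subset\ZZ$ with $r\ge1$ elements,
\[
 \sum_{y:\;A+y\subset\LL\cap[-n,n]}\bigl|\rho_\mu(A+y)-\bar\rho_\mu(A+y)\bigr|^2\le C_r(\log n)^{2r-2}.
\]
\end{theorem}

Since the diagram lives on the scale $L$, this is enough to identify every macroscopic limit.

\begin{theorem}[Theorem~\ref{thm:shape}]
Every sequence of classes with $n\to\infty$ has a subsequence along which the rescaled profile of $\lambda$ converges in law to
\[
 \Omega(x)=\int|x-y|\,\sigma_0(\dd y),
\]
where $\sigma_0$ is the random probability measure given by \eqref{eq:sigma}. Jointly, the frequencies of local patterns in macroscopic windows converge to those of explicit determinantal processes. The shape $\Omega$ is deterministic if and only if the lengths $k=O(\sqrt n)$ with $c_k$ bounded below satisfy no fixed non-trivial integer relation for all large $n$.
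\end{theorem}

For example, consider involutions in which the proportion of fixed points tends to a number in $(0,1)$. Their columns have no law of large numbers: $\sigma_0$ is the distribution of the values of the limiting symbol, and it depends on $\varphi_2-2\varphi_1$. At the other extreme, if $\max_kc_k\to0$, then $\sigma_0$ is an infinitely divisible law whose L\'evy measure is read off from the cycle lengths.

Our third result concerns the edge. Put $M=\max_\theta D(\theta)$.

\begin{theorem}[Theorems~\ref{thm:first}, \ref{thm:airy} and \ref{thm:multi}]\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Uniformly over classes with $\mu_1\le\sqrt n/(\log n)^2$, the L\'evy distance between the laws of $\lambda_1/L$ and $M$ tends to zero.
\item Suppose that the cycle lengths form a fixed finite set with greatest common divisor one, and that each $c_k$ has a positive limit. Then, in a suitable coupling, any fixed number of top rows fluctuate about $LM$ on the scale $L^{1/3}$ as the Airy point process, up to a random scale factor.
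\item Fix $k\ge2$ and let $\mu=(1^{k^5m}k^m)$. The limit law of $\lambda_1/L$ has a lower endpoint. Near it, on the scale $n^{1/10}$ for $\lambda_1$, the distribution function is asymptotic to a constant times $n^{-3/10}\int_\RR F_{u^4+\tau u}(s)\,\dd\tau$. Here $F_{u^4}$ is the degree-four Tracy--Widom distribution, and $F_{u^4+\tau u}$ is its deformation defined in Appendix~\ref{app:airy}.
\end{enumerate}
\end{theorem}

In (iii) no sign is chosen by hand. The phases that make the first row shortest are the multicritical ones. For $\kappa=2$ and $k=3$ they give the minimal $4$-multicritical shifted Schur measure of \cite{AK}. We prove (iii) only in degree four.

The starting point is that a column is a state with fixed boson numbers; see \cite{BGHS} for its fermionic form. That such states behave like coherent states with random phases is a familiar idea in quantum optics \cite{JY}, and averages of Schur measures over Miwa variables are related to squared characters in \cite{Mur}. Averaging over phases Poissonises all the $m_k$ at once, so our task is a de-Poissonisation in up to order $\sqrt n$ variables. The usual lemma of Johansson \cite{Jo98} needs monotonicity, which is not available here. We use estimates on Laguerre polynomials and on commutators instead.

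\subsubsection*{Organisation of the paper}
Section~\ref{sec:BF} recalls the boson-fermion correspondence. Section~\ref{sec:columns} proves the comparison theorem. Section~\ref{sec:shape} treats the limit shape and the bulk, and Section~\ref{sec:edge} the edge. Appendix~\ref{app:airy} contains the edge limit of the Hermitian measures in the form that we need. Throughout, $c$ and $C$ denote positive constants whose values may change.

\section{Fermions and Their Boson-Fermion Correspondence}\label{sec:BF}

The facts in this section are standard; see \cite[I.7 and III.8]{Mac}, \cite{Ok01} for $\kappa=1$, and \cite{DJKM,WL,AK} for $\kappa=2$.

Let $\mathcal F$ be the polynomial algebra in the power sums $p_k$, with $k$ odd if $\kappa=2$. We give it the inner product in which the $p_\mu$ are orthogonal and $\|p_\mu\|^2=\kappa^{-\ell(\mu)}z_\mu$. The operators $b_k^\dagger=\sqrt{\kappa/k}\,p_k$ and their adjoints satisfy $[b_k,b_l^\dagger]=\delta_{kl}$. The vector $|\mu\rangle=p_\mu/\|p_\mu\|$ is the state with $m_k$ bosons in mode $k$.

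A second orthonormal basis is $e_\lambda=s_\lambda$ for $\kappa=1$, and $e_\lambda=2^{-\ell(\lambda)/2}Q_\lambda$ for $\kappa=2$. The character formulas of Frobenius and Schur say that
\[
 \PP_\mu(\lambda)=|\langle e_\lambda|\mu\rangle|^2 .
\]
We identify a function $F$ of $\lambda$ with the operator $e_\lambda\mapsto F(\lambda)e_\lambda$, so that $\EE_\mu F=\langle\mu|F|\mu\rangle$.

The space $\mathcal F$ is the charge zero part ($\kappa=1$) or the even part ($\kappa=2$) of a fermionic Fock space. For $\kappa=1$, let $\psi_a$ create a fermion at $a\in\ZZ$. For $\kappa=2$, let $\psi_a=\phi_a$ be the neutral fermions, with $[\phi_a,\phi_b]_+=(-1)^a\delta_{a+b,0}$ and adjoints $\psi_a^*=(-1)^a\phi_{-a}$. In both cases the $\psi_a,\psi_a^*$ with $a\in\LL$ obey the canonical anti-commutation relations, and $\psi_a\psi_a^*$ is the indicator of $a\in X(\lambda)$. We have $[p_k^\dagger,\psi_a]=\psi_{a-k}$, $[p_k^\dagger,\psi_a^*]=-\psi^*_{a+k}$ and
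\begin{equation}\label{eq:hop}
 p_k=\sum_{x\in\LL}\psi_{x+k}\psi_x^*+\mathbf 1_{\kappa=2}\sum_{0\le a<k/2}\pm\,\phi_{k-a}\phi_a .
\end{equation}

Put $\psi(z)=\sum_a\psi_az^a$ and $\psi^*(w)=\sum_a\psi_a^*w^{-a}$. The vertex operator formula gives the identity of formal series on $\mathcal F$
\begin{equation}\label{eq:vertex}
 \psi(z_1)\psi^*(w_1)\cdots\psi(z_r)\psi^*(w_r)=\mathcal C(z,w)\,V(z,w).
\end{equation}
Here $\mathcal C$ is the vacuum expectation of the left-hand side and, for variables on the unit circle,
\[
 V=\exp\Bigl(\sum_k\beta_kb_k^\dagger\Bigr)\exp\Bigl(-\sum_k\bar\beta_kb_k\Bigr),\qquad
 \beta_k=\sqrt{\frac\kappa k}\sum_{j=1}^r(z_j^k-w_j^k).
\]
By Wick's theorem, $\mathcal C$ is a signed sum, over pairings of the $2r$ variables, of products of two-point series. Each non-zero two-point series has the form
\begin{equation}\label{eq:twopoint}
 \epsilon+\sum_{j\ge1}e^{\ii ju},\qquad\epsilon\in\{0,\tfrac12,1\}.
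\end{equation}
For a pair $(z,w)$ we have $e^{\ii u}=(w/z)^{\pm1}$, and $\epsilon=1/\kappa$ when $\psi(z)$ stands first. Pairs $(z,z')$ and $(w,w')$ occur only for $\kappa=2$, with $e^{\ii u}=-z'/z$ and $-w'/w$. Since $k$ is then odd, in every case the pair contributes a term of modulus $|1-e^{\ii ku}|$ to $\sum_j(z_j^k-w_j^k)$.

\section{Columns in Terms of Hermitian Schur Measures}\label{sec:columns}

The \emph{coherent state} $|t\rangle$ is the normalisation of $\exp(\kappa\sum_kt_kp_k)$. The Cauchy identity gives $\PP_t(\lambda)=|\langle e_\lambda|t\rangle|^2$. For $t$ as in \eqref{eq:t} we have $b_k|t\rangle=\sqrt{m_k}\,e^{-\ii\varphi_k}|t\rangle$. Expanding $|t\rangle$ in the basis $|\nu\rangle$ and averaging over the phases, we obtain
\begin{equation}\label{eq:poisson}
 \bar\PP_\mu=\EE\,\PP_\nu,\qquad\text{where the $m_k(\nu)$ are independent Poisson variables with means $m_k$.}
\end{equation}

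Define the phase function $\Phi$ and the wave function $\JJ$ by
\[
 \Phi(\theta)=2L\sum_k\frac{\sqrt{c_k}}k\sin(k\theta+\varphi_k),\qquad
 \JJ(e^{\ii\theta})=e^{\ii\Phi(\theta)}=\sum_{j\in\ZZ}J(j)e^{\ii j\theta},
\]
so that $\Phi'=LD$. Since $\langle t|V|t\rangle=\prod_j\JJ(z_j)/\JJ(w_j)$, Wick's theorem also holds in the state $|t\rangle$ \cite{Ok01,Mat}. The contractions are
\begin{equation}\label{eq:K}
 K(a,b)=\langle t|\psi_a\psi_b^*|t\rangle=\kappa^{-1}J(a)\overline{J(b)}+\sum_{j\ge1}J(a+j)\overline{J(b+j)}
\end{equation}
and $\widetilde K(a,b)=\langle t|\psi_a\psi_b|t\rangle$. The latter vanishes for $\kappa=1$, while for $\kappa=2$
\begin{equation}\label{eq:Ktilde}
 \widetilde K(a,b)=\frac1{(2\pi\ii)^2}\oint\!\!\oint_{|z|>|w|}\JJ(z)\JJ(w)\frac{z-w}{2(z+w)}\frac{\dd z\,\dd w}{z^{a+1}w^{b+1}}.
\end{equation}
Thus $\rho_t(A)$ is a Pfaffian, which becomes $\det[K(a,b)]_{a,b\in A}$ when $\widetilde K$ is set to zero. A combination $\sum_{b\in\LL}x_b\psi_b$ has norm at most $\|x\|_2$, and therefore
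\begin{equation}\label{eq:rows}
 \sum_{b\in\LL}|K(a,b)|^2\le\rho_t(a),\qquad\sum_{b\in\LL}|\widetilde K(a,b)|^2\le\rho_t(a)\qquad(a\in\LL).
\end{equation}

\begin{theorem}\label{thm:compare}
For each $r\ge1$ there is a constant $C_r$ such that, for all $n\ge2$, all $\mu\vdash n$ and all $r$-element sets $A\subset\ZZ$,
\[
 \sum_{y:\;A+y\subset\LL\cap[-n,n]}\bigl|\rho_\mu(A+y)-\bar\rho_\mu(A+y)\bigr|^2\le C_r(\log n)^{2r-2}.
\]
\end{theorem}

We first treat a single mode. For $f\colon\ZZ_{\ge0}\to\RR$ put
\[
 \nabla f(m)=f(m+1)-f(m),\qquad\mathcal Lf(m)=(m+1)\nabla f(m)-m\nabla f(m-1).
\]

\begin{lemma}\label{lem:poisson}
If $N$ is Poisson with mean $m\in\ZZ_{\ge0}$, then $|\EE f(N)-f(m)|\le2\sup|\mathcal Lf|$.
\end{lemma}

\begin{proof}
Let $B=\sup|\mathcal Lf|$. By telescoping, $\nabla f(j)$ is the average of $\mathcal Lf(0),\dots,\mathcal Lf(j)$. Hence $|\nabla f(j)-\nabla f(m)|\le2B|j-m|/(m+1)$ for all $j\ge0$, and so
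\[
 |f(N)-f(m)-(N-m)\nabla f(m)|\le\frac{2B(N-m)^2}{m+1}.
\]
Now take expectations.
\end{proof}

Let $\mathsf L_m$ be the Laguerre polynomials and $\mathsf J_r$ the Bessel functions. Their power series give
\begin{equation}\label{eq:LJ}
 G_\nu:=\langle\nu|V|\nu\rangle=\prod_k\mathsf L_{m_k(\nu)}(|\beta_k|^2),\qquad
 \EE\,\mathsf L_N(x)=\mathsf J_0(2\sqrt{mx}).
\end{equation}

\begin{lemma}\label{lem:laguerre}
Suppose that $0\le x_k\le R/k$ for all $k$. For every finitely supported sequence $(m_k)$,
\[
 \Bigl|\prod_k\mathsf L_{m_k}(x_k)\Bigr|\le C_R,\qquad
 \Bigl|\prod_k\mathsf L_{m_k}(x_k)-\prod_k\mathsf J_0(2\sqrt{m_kx_k})\Bigr|\le C_R\max_kx_k .
\]
\end{lemma}

\begin{proof}
For $f(m)=\mathsf L_m(x)$ the three-term recurrence reads $\mathcal Lf=-xf$, and $|f|\le e^{x/2}$ by \cite[(7.21.3)]{Sz}. Lemma~\ref{lem:poisson} gives $|\mathsf L_m(x)-\mathsf J_0(2\sqrt{mx})|\le2xe^{x/2}$. When $mx\le1$, comparison of the power series gives the better bound $Cmx^2$. With $y_k=\min(m_kx_k,1)$, the $k$-th factors therefore differ by at most $C_Rx_ky_k$.

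There is an absolute constant $c>0$ with $|\mathsf J_0(2\sqrt{m_kx_k})|\le1-2cy_k$. Hence both $k$-th factors are bounded by $e^{-cy_k}$ as soon as $C_RR/k\le c$. The number of other indices is bounded in terms of $R$, and their factors are at most $e^{R/2+c}e^{-cy_k}$. This proves the first bound. Exchanging the factors one at a time bounds the difference of the products by $C_R\max_kx_k\cdot Ye^{-cY}$, where $Y=\sum_ky_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Write $A=\{a_1,\dots,a_r\}$. By \eqref{eq:vertex}, $\rho_\nu(A+y)$ is the coefficient of $\prod_j(z_j/w_j)^{a_j+y}$ in $\mathcal CG_\nu$. The Laurent polynomial $G_\nu$ has exponents in $[-|\nu|,|\nu|]$ in each variable. If $|\nu|\le n^2$ and $A+y\subset[-n,n]$, we may therefore cut off each series \eqref{eq:twopoint} at $j=2n^2$. The truncated series $T(u)$ satisfy
\[
 \int_{-\pi}^\pi|T(u)|\,\dd u\le C\log n,\qquad|u\,T(u)|\le C\quad(|u|\le\pi).
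\]
We have $|\beta_k|^2\le4\kappa r^2/k$, so $|G_\nu|\le C_r$ on the torus by Lemma~\ref{lem:laguerre}. In \eqref{eq:poisson}, $|\nu|$ has mean $n$ and variance at most $n^2$, so $|\nu|>n^2$ has probability at most $4n^{-2}$. It follows that, up to an error $O(n^{-2}(\log n)^r)$, the difference $\rho_\mu(A+y)-\bar\rho_\mu(A+y)$ is a signed sum over pairings of
\begin{equation}\label{eq:pairing}
 \int_{\TT^{2r}}e^{-\ii y\Theta}\,(G_\mu-\EE G_\nu)\prod_{j=1}^rT(u_j)\,(w_j/z_j)^{a_j},\qquad e^{\ii\Theta}=\prod_jz_j/w_j .
\end{equation}
The integral is against Haar measure, and $u_1,\dots,u_r\in[-\pi,\pi]$ are the angles of the pairs. The error is negligible, since there are at most $2n+1$ values of $y$.

Put $\delta=\max_j|u_j|$. By the observation after \eqref{eq:twopoint},
\[
 |\beta_k|^2\le\frac\kappa k\,r^2\min(2,k\delta)^2\le2\kappa r^2\delta .
\]
Hence \eqref{eq:LJ} and Lemma~\ref{lem:laguerre} give $|G_\mu-\EE G_\nu|\le C_r\delta$. This cancels one singular factor, and the integrand of \eqref{eq:pairing} is bounded by $C_r\sum_j\prod_{l\ne j}|T(u_l)|$.

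The $j$-th term of this bound does not involve the variables of the $j$-th pair, whereas $\Theta$ depends on each of their arguments with coefficient $\pm1$. Its push-forward under $\Theta$ is thus a constant density, of size $O((\log n)^{r-1})$. Consequently \eqref{eq:pairing} is the $y$-th Fourier coefficient of a function on $\TT$ bounded by $C_r(\log n)^{r-1}$. Bessel's inequality completes the proof.
\end{proof}

\section{Limit Shape Analysis}\label{sec:shape}

The rescaled \emph{profile} of $\lambda$ is the piecewise linear function with
\[
 \omega_\lambda(j/L)=\frac1L\bigl(j+2\#\{x\in X(\lambda)\mid x>j\}\bigr),\qquad j\in\ZZ.
\]
For $\kappa=1$ it is the boundary of the rotated Young diagram. For $\kappa=2$ we restrict it to $[0,\infty)$, where it is the boundary of the shifted diagram. Local patterns are counted by
\[
 Y_{A,g}(\lambda)=\frac1L\sum_{y\in\ZZ}g(y/L)\,\mathbf 1\{A+y\subset X(\lambda)\}.
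\]
Here $A\subset\ZZ$ is finite, and $g$ is real and continuous with compact support, contained in $(0,\infty)$ if $\kappa=2$.

\subsubsection*{Regular sequences of classes}
List the possible lengths as $k_1,k_2,\dots$ in such a way that $c_{k_1}\ge c_{k_2}\ge\cdots$. A sequence of classes with $n\to\infty$ is \emph{regular} if the following limits exist.
\begin{enumerate}[label=(\roman*)]
\item For each $i$, $c_{k_i}\to\gamma_i$ and $k_i/L\to u_i\in[0,\infty]$. We put $I=\{i\mid\gamma_i>0,\ u_i<\infty\}$.
\item The measure $\sum_kc_k\delta_{k/L}$ converges vaguely on $[0,\infty)$. We write the limit as $\varrho+\sum_{i\in I}\gamma_i\delta_{u_i}$, where necessarily $\varrho\ge0$.
\item For uniform $\theta\in\TT$, the vector $(\theta,(k_i\theta)_{i\in I})$ converges in law to a vector $(\theta,(\theta_i)_{i\in I})$.
\end{enumerate}
By compactness, every sequence has a regular subsequence. Put $q_s(u)=(2/u)\sin(su/2)$, with $q_s(0)=s$.

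\begin{theorem}\label{thm:shape}
Consider a regular sequence, and let $(\varphi_i)_{i\in I}$ be independent uniform phases. There are random complex measures $\sigma_a$ on $\RR$, $a\in\ZZ$, with
\begin{equation}\label{eq:sigma}
 \int e^{\ii sx}\sigma_a(\dd x)=e^{-\int q_s^2\,\dd\varrho}\;
 \EE_{\theta,(\theta_i)}\exp\Bigl(-\ii a\theta+2\ii\sum_{i\in I}\sqrt{\gamma_i}\,q_s(u_i)\cos(\theta_i+\varphi_i)\Bigr),
\end{equation}
and $\sigma_0$ is a probability measure. Under $\PP_\mu$, jointly in law,
\begin{align*}
 \omega_\lambda(x)&\longrightarrow\Omega(x)=\int|x-y|\,\sigma_0(\dd y)\quad\text{in the uniform norm},\\
 Y_{A,g}&\longrightarrow\int g(x)\det_{a,b\in A}\bigl[\sigma_{a-b}((x,\infty))\bigr]\,\dd x
\end{align*}
for any finite number of pairs $(A,g)$. The function $\Omega$ is deterministic if and only if there is no finitely supported $0\ne(r_i)\in\ZZ^I$ with $\sum_ir_ik_i=0$ for all large $n$.
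\end{theorem}

\begin{example}[Short cycles]
Suppose that each $c_k$ converges and that the limits sum to one. Let $D_\infty$ be the symbol formed with these limits. Then
\[
 \Omega(x)=\int_\TT|x-D_\infty(\theta)|\frac{\dd\theta}{2\pi},\qquad
 \sigma_a((x,\infty))=\int_{D_\infty(\theta)>x}e^{-\ii a\theta}\frac{\dd\theta}{2\pi}.
\]
For the identity class we recover the Logan--Shepp--Vershik--Kerov curve and the sine kernel. As soon as two of the limits are positive, the shape is random.
\end{example}

\begin{example}[Many different lengths]
Suppose that $\max_kc_k\to0$. Then $I=\emptyset$ and $\sigma_a=0$ for $a\ne0$, so the sites are independent in the bulk limit. Moreover,
\[
 \int e^{\ii sx}\sigma_0(\dd x)=\exp\Bigl(-\int\frac{2(1-\cos su)}{u^2}\,\varrho(\dd u)\Bigr),
\]
which is the L\'evy--Khintchine formula. If all cycles have length $o(\sqrt n)$, then $\sigma_0$ is Gaussian with variance $2$. For $\kappa=1$ and a typical class, $\varrho(\dd u)=u\,\dd u/(e^{\alpha u}-1)$ with $\alpha=\pi/\sqrt6$ \cite{Ve}. The transform is then $\prod_{j\ge1}(1+s^2/\alpha^2j^2)^{-1}$, so that $\sigma_0((x,\infty))=1/(1+e^{\alpha x})$. Thus $\Omega$ is the limit shape of a uniformly random partition.
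\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
We place all $n$ on one probability space by giving the length $k_i$ the phase $\varphi_i$, for every $i\ge1$.

\step{1} \textit{Construction of $\sigma_a$.}
Put $\sigma^n_a=\sum_jJ(j+a)\overline{J(j)}\,\delta_{(j+a/2)/L}$. By Parseval's identity, $\sigma^n_0$ is a probability measure with mean $0$ and variance $2$. For large $n$, it follows that $\sigma^n_a$ lies in the weakly compact set of measures with $\|\sigma\|\le1$ and $\int|x|\,\dd|\sigma|\le2$. Its Fourier transform is
\[
 \int_\TT e^{-\ii a\theta+\ii\Phi(\theta+s/2L)-\ii\Phi(\theta-s/2L)}\frac{\dd\theta}{2\pi}
 =\int_\TT\exp\Bigl(-\ii a\theta+\ii\sum_k\alpha_k\cos(k\theta+\varphi_k)\Bigr)\frac{\dd\theta}{2\pi},
\]
where $\alpha_k=2\sqrt{c_k}\,q_s(k/L)$ and $\sum_k\alpha_k^2\le4s^2$.

Fix $s$ and an integer $N$. Let $\sum'$ and $\prod'$ run over the lengths other than the $k_i$ with $i\in I$, $i\le N$, and let $\eta$ be the largest $|\alpha_k|$ among them. Since $c_{k_i}\le1/i$ and $q_s(u)\to0$ as $u\to\infty$, we have $\limsup_n\eta\le2|s|/\sqrt N$. The function $R(\theta)=\exp(\ii\sum'\alpha_k\cos(k\theta+\varphi_k))$ satisfies
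\begin{align*}
 \EE R(\theta)&=\textstyle\prod'\mathsf J_0(\alpha_k)=\exp\bigl(-\tfrac14\sum'\alpha_k^2\bigr)+O(\eta^2),\\
 \EE R(\theta)\overline{R(\theta')}&=\textstyle\prod'\mathsf J_0\bigl(2\alpha_k\sin\tfrac{k(\theta-\theta')}2\bigr)
 =\exp\bigl(-\tfrac12\sum'\alpha_k^2(1-\cos k(\theta-\theta'))\bigr)+O(\eta^2).
\end{align*}
Its covariance is thus $O(|\sum'\alpha_k^2\cos k(\theta-\theta')|+\eta^2)$. The average of this bound over $\theta,\theta'$ is $O((\sum'\alpha_k^4)^{1/2}+\eta^2)=O(\eta)$. The other factor of the integrand has modulus one and is independent of $R$. We may therefore replace $R$ by its mean, at a cost $O(\sqrt\eta)$ in $L^2$.

By (i) and (ii), $\frac14\sum'\alpha_k^2\to\int q_s^2\,\dd\varrho+\sum_{i\in I,\,i>N}\gamma_iq_s(u_i)^2$. The integral of the other factor converges by (i) and (iii). The series in \eqref{eq:sigma} converges in $L^2$, so on letting $N\to\infty$ we find that the Fourier transform of $\sigma_a^n$ converges in $L^2$ to the right-hand side of \eqref{eq:sigma}.

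On the compact set above, weak convergence is metrised by $\int|\hat\sigma-\hat\sigma'|e^{-s^2}\dd s$. Hence $\sigma_a^n$ converges weakly in probability to a measure $\sigma_a$ satisfying \eqref{eq:sigma}. The functions $\sigma_a^n((x,\infty))$ have uniformly bounded variation, so they converge in $L^1_{\rm loc}$ in probability.

\step{2} \textit{The Hermitian measure.}
We claim that
\begin{equation}\label{eq:anomalous}
 \sum_{y:\;a+y,\,b+y>0}|\widetilde K(a+y,b+y)|^2\le C(\log n)^2 .
\end{equation}
For positive arguments, we may replace $\JJ(z)\JJ(w)$ by $\JJ(z)\JJ(w)-1$ in \eqref{eq:Ktilde}. Since $\JJ(z)\JJ(-z)=1$ for $\kappa=2$, this removes the pole, and both contours can be taken to be the unit circle. There the integrand is $O(\min(n,|z+w|^{-1}))$, because $|\Phi'|\le Cn$. For fixed $zw$, its average over $z/w$ is $O(\log n)$. Bessel's inequality in the variable $zw$ gives \eqref{eq:anomalous}.

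Thus $\rho_t(A+y)$ may be replaced by $\det[K(a+y,b+y)]$ in $\EE_tY_{A,g}$, with an error $o(1)$. By \eqref{eq:K}, for $Lx\in[y,y+1)$ the entry $K(a+y,b+y)$ differs from $\sigma^n_{a-b}((x,\infty))$ by a bounded number of terms of size $|J(y+l)J(y+l')|$, with $l,l'$ bounded. Their sum over $y$ is $O(1)$. By Step 1, $\EE_tY_{A,g}$ converges in probability to the limit in the theorem.

Next, suppose that $A+y$ and $A+y'$ are disjoint. Every term in the Wick expansion of the covariance of the two indicators contains at least two contractions between the two sets. By \eqref{eq:rows}, the sum of these covariances over the $O(L)$ relevant values of $y$ and $y'$ is $O(L)$. There are only $O(L)$ overlapping pairs. Hence $\operatorname{Var}_tY_{A,g}=O(1/L)$ uniformly in the phases, and the $Y_{A,g}$ have the stated joint limit under $\bar\PP_\mu$.

\step{3} \textit{The column.}
A joint moment has the form
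\[
 \EE_\mu\prod_{l=1}^NY_{A_l,g_l}=L^{-N}\sum_{y_1,\dots,y_N}\prod_lg_l(y_l/L)\;\rho_\mu\Bigl(\bigcup_l(A_l+y_l)\Bigr).
\]
Fix the differences $y_l-y_1$ and sum over $y_1$, using Theorem~\ref{thm:compare} and the Cauchy--Schwarz inequality. This shows that the moment differs from its value under $\bar\PP_\mu$ by $O(L^{-1/2}(\log n)^C)$. The variables are uniformly bounded, so they have the same joint limit under $\PP_\mu$.

The profiles are $1$-Lipschitz, and $|\lambda|=n$ implies $0\le\omega_\lambda(x)-|x|\le C/(1+|x|)$. They therefore lie in a compact set for the uniform norm. On that set a function is determined by its derivative, and $\frac12\int g\,(1-\omega_\lambda')=Y_{\{0\},g}+o(1)$. The limit profile thus has slope $1-2\sigma_0((x,\infty))$ and is asymptotic to $x$ at $+\infty$. As $\sigma_0$ has mean zero, it equals $\Omega$.

\step{4} \textit{The criterion.}
The function $\Omega$ determines $\sigma_0$. For $\kappa=2$ this uses the symmetry of $\sigma_0$, which follows from $|J(-j)|=|J(j)|$. By (iii), $\EE e^{\ii\sum r_i\theta_i}$ is the limit of the indicator of $\sum r_ik_i=0$. If there is no relation, the $\theta_i$ are independent and uniform, and \eqref{eq:sigma} with $a=0$ does not depend on the phases. If $(r_i)$ is a relation, the Fourier coefficient of \eqref{eq:sigma} with $a=0$, as a function of the phases, at the frequency $(r_i)$ is
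\[
 e^{-\int q_s^2\,\dd\varrho}\prod_{i\in I}\ii^{r_i}\mathsf J_{r_i}\bigl(2\sqrt{\gamma_i}\,q_s(u_i)\bigr).
\]
This is non-zero for small $s\ne0$, so $\sigma_0$ is random.
\end{proof}

\section{Multicritical Edge Scaling Limit}\label{sec:edge}

Theorem~\ref{thm:compare} does not control individual rows, so the edge needs separate estimates. Recall that $M=\max_\theta D(\theta)\ge0$.

\begin{theorem}\label{thm:first}
Let $\varepsilon>0$. As $n\to\infty$, uniformly in $x\in\RR$ and in $\mu\vdash n$ with $\mu_1\le\sqrt n/(\log n)^2$,
\[
 \PP(M\le x-\varepsilon)-o(1)\le\PP_\mu(\lambda_1\le xL)\le\PP(M\le x+\varepsilon)+o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:airy}
Suppose that the set of cycle lengths is a fixed finite set with greatest common divisor one, and that $c_k$ has a positive limit for each of them. Then the limiting symbol $D_\infty$ almost surely has a unique maximum point $\theta_*$, and $v=|D_\infty''(\theta_*)/2|^{1/3}>0$. For each $r$, one can couple $\lambda\sim\PP_\mu$ with the phases so that
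\[
 \Bigl(\varphi,\ \Bigl(\frac{\lambda_i-LM}{vL^{1/3}}\Bigr)_{i\le r}\Bigr)\longrightarrow\bigl(\varphi,(\mathfrak a_i)_{i\le r}\bigr)
\]
in law, where $\mathfrak a_1>\mathfrak a_2>\cdots$ is an Airy point process independent of $\varphi$. In particular, $\lambda_1/L$ and the spacings $(\lambda_1-\lambda_i)/L^{1/3}$ converge jointly in law to $\max D_\infty$ and $v(\mathfrak a_1-\mathfrak a_i)$.
\end{theorem}

\begin{theorem}\label{thm:multi}
Fix $k\ge2$, odd if $\kappa=2$, and let $\mu=(1^{k^5m}k^m)$. Put
\[
 \Lambda=2\sqrt{\kappa k^5m},\qquad h=(1-k^{-2})\Lambda,\qquad W=\Bigl(\frac{(k^2-1)\Lambda}{24}\Bigr)^{1/5}.
\]
Then $h/L$ is the lower endpoint of the limit law of $\lambda_1/L$, and for every $s\in\RR$
\[
 \lim_{m\to\infty}W^3\,\PP_\mu(\lambda_1\le h+sW)=\frac{k(k^2-1)}{48\pi}\int_\RR F_{u^4+\tau u}(s)\,\dd\tau\in(0,\infty).
\]
\end{theorem}

\begin{remark}
For $\kappa=1$ and a Haar distributed $U\in U(N)$, the orthogonality of Schur polynomials and transposition of diagrams give
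\[
 \EE\prod_k|\operatorname{tr}U^k|^{2m_k}=z_\mu\,\PP_\mu(\lambda_1\le N).
\]
For $n\le N$ this is the Gaussian moment formula of Diaconis and Shahshahani \cite{DS}. Theorems~\ref{thm:first} and \ref{thm:multi} describe how it breaks down, for the classes that they cover, when $n$ is much larger than $N$.
\end{remark}

The first lemma shows that the particles of the Hermitian measure reach the level of the symbol.

\begin{lemma}\label{lem:reach}
There is an absolute constant $c_0>0$ with the following property. Let $U\subset\TT$ be an arc, and let $d\ge2$ and $H\ge2d$. Suppose that, for all $\theta\in U$ and $x\in\RR$,
\[
 |\Phi'(\theta)-H|\le d/2,\qquad|\Phi(\theta+x)-\Phi(\theta)-x\Phi'(\theta)|\le c_0\bigl(|d\,x|^2+|d\,x|^5\bigr).
\]
Then $\PP_t(\lambda_1\le H-2d)\le C/(d|U|)$.
\end{lemma}

\begin{proof}
Choose a Schwartz function $\chi$ whose transform $\hat\chi(\xi)=\int\chi(x)e^{-\ii\xi x}\dd x$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Consider
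\[
 f(\theta)=\int_\RR e^{\ii\Phi(\theta+x/d)-\ii Hx/d}\chi(x)\,\dd x=\sum_j\hat\chi\Bigl(\frac{H-j}d\Bigr)J(j)e^{\ii j\theta}.
\]
On $U$ we have $f=e^{\ii\Phi}(1+O(c_0))$, so $|f|\ge\frac12$ if $c_0$ is small. Parseval's identity gives $\sum_{|j-H|\le d}|J(j)|^2\ge|U|/8\pi$.

Let $N$ be the number of particles in $(H-2d,H-d)$. By \eqref{eq:K}, $\EE_tN\ge(d-1)|U|/8\pi$. The covariance of two distinct sites is $|\widetilde K(a,b)|^2-|K(a,b)|^2$, so \eqref{eq:rows} gives $\operatorname{Var}_tN\le2\EE_tN$. Chebyshev's inequality now bounds $\PP_t(N=0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Write $k_*=\mu_1$. All estimates hold for large $n$, uniformly in $\mu$.

\step{1} \textit{Under $\bar\PP_\mu$, $\lambda_1/L-M\to0$ in probability.}
Bernstein's inequality gives $\|D^{(j)}\|_\infty\le k_*^j\|D\|_\infty$. Together with Hoeffding's inequality at $n$ equally spaced points, it shows that $\|D\|_\infty\le B:=C\sqrt{\log n}$ with probability $1-o(1)$. We fix such phases.

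For $\eta=(\log n)^{5/4}/L$ we have
\[
 \log|\JJ(e^{\eta+\ii\theta})|=L\sum_{j\ge0}\frac{(-1)^j\eta^{2j+1}}{(2j+1)!}D^{(2j)}(\theta)\le\eta L\bigl(M+C(\eta k_*)^2B\bigr)=\eta L(M+o(1)).
\]
Cauchy's estimate gives $|J(j)|\le e^{\eta L(M+o(1))-\eta j}$. By \eqref{eq:K}, the expected number of particles above $L(M+\varepsilon)$ is $O(\eta^{-2}e^{-\varepsilon\eta L})=o(1)$.

For the lower bound we may assume $M\ge\varepsilon$. Apply Lemma~\ref{lem:reach} with $H=LM$ and $d=\varepsilon L/2$, taking for $U$ the arc of radius $\varepsilon/(4k_*B)$ about a maximum point of $D$. Its hypotheses hold because $\|\Phi''\|_\infty\le Lk_*B=o(d^2)$. Since $d|U|\to\infty$, the event $\lambda_1\le L(M-\varepsilon)$ has probability $o(1)$.

\step{2} \textit{A smooth cut-off.}
Let $h\ge\varepsilon L/2$ and $W=L(\log n)^{-3/2}$. Put $g(x)=\log(1+e^{(x-h)/W})$ for $x>2k_*$ and $g(x)=0$ otherwise, and define
\[
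 Y=\sum_{x\in X(\lambda)}g(x),\qquad F=e^{-Y}.
\]
We have $F\ge1-(W+1)e^{(\lambda_1-h)/W}$, and $F\le e^{-(\lambda_1-h)/W}$ if $\lambda_1\ge h$. Thus $F=\mathbf 1\{\lambda_1\le h\}+o(1)$ whenever $|\lambda_1-h|\ge\varepsilon L/4$. The upper bound in the theorem is trivial for $x<0$, and the lower bound for $x<\varepsilon$. Taking $h=(x\pm\varepsilon/2)L$ in the remaining cases and using Step 1, we are left to prove that $\EE_\mu F-\bar\EE_\mu F\to0$.

Put $f(\nu)=\langle\nu|F|\nu\rangle$. Expanding the commutators shows that $\mathcal L$, applied to $f$ in the variable $m_k(\nu)$, gives $\langle\nu|[b_k,[F,b_k^\dagger]]|\nu\rangle$. We Poissonise one mode at a time. By \eqref{eq:poisson} and Lemma~\ref{lem:poisson},
\begin{equation}\label{eq:double}
 |\EE_\mu F-\bar\EE_\mu F|\le2\sum_{k\le k_*}\frac\kappa k\bigl\|[p_k^\dagger,[F,p_k]]\bigr\|.
\end{equation}

\step{3} \textit{The double commutator.}
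The second sum in \eqref{eq:hop} commutes with $F$, because $g=0$ on $[1,k]$. Hence
\[
 [F,p_k]=SF,\qquad S=\sum_x\xi(x)\psi_{x+k}\psi_x^*,\qquad\xi(x)=e^{g(x)-g(x+k)}-1,
\]
where $\xi(x)=0$ for $x\le k_*$. Taking adjoints gives $[p_k^\dagger,F]=FS^\dagger$. Since $[p_k^\dagger,\psi_{x+k}\psi_x^*]=\psi_x\psi_x^*-\psi_{x+k}\psi_{x+k}^*$, we obtain
\begin{equation}\label{eq:commutator}
 [p_k^\dagger,[F,p_k]]=\sum_x\bigl(\xi(x)-\xi(x-k)\bigr)\psi_x\psi_x^*F+SFS^\dagger .
\end{equation}
The first two derivatives of $\log(1+e^u)$ are bounded by $\min(1,\log(1+e^u))$, and $k\le W$. For $x>3k_*$ this yields
\[
 |\xi(x)|\le C(k/W)\,g(x),\qquad|\xi(x)-\xi(x-k)|\le C(k/W)^2g(x).
\]
For $k_*<x\le3k_*$ both quantities are $O(n^{-5})$, and their total is negligible.

The first term of \eqref{eq:commutator} is diagonal and bounded by $C(k/W)^2(1+Y)e^{-Y}$. For the second, note that $g$ is non-decreasing and that a jump $x\to x+k$ changes $Y$ by at most $1$. In the basis $e_\lambda$, the absolute row and column sums of $SF^{1/2}$ are therefore at most $C(k/W)\sup_{Y\ge0}(1+Y)e^{-Y/2}$. By the Schur test, \eqref{eq:commutator} has norm $O(k^2/W^2)$. Thus \eqref{eq:double} is $O(k_*^2/W^2)=O(1/\log n)$.
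\end{proof}

For bounded cycle lengths, the comparison holds with a small \emph{relative} error. This is what allows us to reach the rare event in Theorem~\ref{thm:multi}.

\begin{lemma}\label{lem:relative}
Let $W\ge1$, and let $F$ be a bounded positive function of $\lambda_1,\dots,\lambda_r$ with
\[
 |\log F(\lambda)-\log F(\lambda')|\le\frac1W\sum_{i\le r}|\lambda_i-\lambda'_i|.
\]
If $\mu_1\le k_*$, then $\EE_\mu F=(1+O(1/W))\,\bar\EE_\mu F$, with a constant depending only on $r$ and $k_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:hop}, the matrix entries of $p_k$ in the basis $e_\lambda$ have modulus at most one, and $p_k$ adds $k$ boxes to a diagram. The entries of $F^{-1/2}[F,p_k]F^{-1/2}$ are thus $O(1/W)$. They vanish unless one of the first $r$ rows changes. A jump that changes one of these rows involves one of the top $r+k$ particles, and the second sum in \eqref{eq:hop} has at most $k$ terms. So each row and column has at most $r+2k$ non-zero entries, and the operator has norm $O(1/W)$.

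Let $f(\nu)=\langle\nu|F|\nu\rangle$, and let $\nu^+$ be $\nu$ with one more part $k$. Then
\[
 \sqrt{m_k(\nu)+1}\,|f(\nu^+)-f(\nu)|=|\langle\nu^+|[F,b_k^\dagger]|\nu\rangle|\le\frac CW\sqrt{f(\nu)f(\nu^+)} .
\]
Since $|\log(a/b)|\le|a-b|/\sqrt{ab}$, summation gives, for $\nu$ as in \eqref{eq:poisson},
\[
 |\log f(\nu)-\log f(\mu)|\le\frac CW\sum_{k:\,m_k\ge1}\frac{|m_k(\nu)-m_k|}{\sqrt{m_k}} .
\]
The summands are independent and have exponential moments bounded uniformly in $m_k$. Hence $\EE f(\nu)/f(\mu)=1+O(1/W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
Write $D_\infty=\sum_k\alpha_k\cos(k\theta+\varphi_k)$ with $\alpha_k>0$. The function $\varphi\mapsto\max D_\infty$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its $k$-th partial derivative equals $-\alpha_k\sin(k\theta+\varphi_k)$ for every maximum point $\theta$.

Suppose that $\theta\ne\theta'$ are two maximum points. All the sines agree at these points, and the cosines cannot all agree, because the lengths have greatest common divisor one. Since $D_\infty(\theta)=D_\infty(\theta')$, the cosines differ for at least two lengths. For each of these, $k(\theta+\theta')+2\varphi_k=\pi$ in $\TT$. Two such equations, for $k\ne l$, imply $2(l\varphi_k-k\varphi_l)\in\pi\ZZ$. This has probability zero.

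If $D_\infty'(\theta)=D_\infty''(\theta)=0$, then the angles $\vartheta_k=k\theta+\varphi_k$ satisfy
\[
 \sum_k\alpha_k\,(k\sin\vartheta_k,\ k^2\cos\vartheta_k)=(0,0).
\]
This is impossible for a single length. Otherwise, fix all but two of the angles. The solutions are then the intersections of two ellipses with different axis ratios, so there are finitely many. The solution set is thus a real algebraic set of codimension at least two, and the union of its translates by $(-k\theta)_k$, $\theta\in\TT$, is a null set. This proves the first assertion.

Fix phases for which the maximum is unique and non-degenerate. Since $D\to D_\infty$ with all derivatives, $D$ has a maximum point $\theta_0\to\theta_*$, and $M-D(\theta_0+x)\ge cx^2$ for $|x|\le\pi$. Take $h=LM$ and $W=vL^{1/3}$ in Proposition~\ref{prop:edge}. Then $P_n(u)\to u^2$, $P_n(u)\ge cu^2$ for real $|u|\le\pi W$, and $P_n''=O(1)$ in the strip $|\operatorname{Im}u|\le2$. The proposition applies and gives the stated limit under $\bar\PP_\mu$.

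Finally, apply Lemma~\ref{lem:relative} to $F=2+f(\lambda_1/L^{1/3},\dots,\lambda_r/L^{1/3})$, where $|f|\le1$ and $f$ is $1$-Lipschitz. The laws of $(\lambda_i/L^{1/3})_{i\le r}$ under $\PP_\mu$ and $\bar\PP_\mu$ are at bounded Lipschitz distance $O(L^{-1/3})$. Their Prokhorov distance therefore tends to zero. By Strassen's theorem \cite[\S\S11.3, 11.6]{Du}, they can be coupled so that their difference tends to zero in probability. Adjoining the phases to the second vector gives the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The measure $\PP_t$ is invariant under $\varphi_j\mapsto\varphi_j+j\theta$. We may thus take $\varphi_1=0$ and $\varphi_k=\pi+\delta$, with $\delta$ uniform on $[-\pi,\pi]$. Then
\begin{equation}\label{eq:multi}
 h-\Phi'(\theta)=\Lambda\Bigl[E(\theta)+\frac{\cos(k\theta+\delta)-\cos k\theta}{k^2}\Bigr],\qquad
 E(\theta)=2\sin^2\frac\theta2-\frac2{k^2}\sin^2\frac{k\theta}2 .
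\end{equation}
Here $E(\theta)=(k^2-1)\theta^4/24+O(\theta^6)$. Since $|\sin kx|<k|\sin x|$ when $\sin x\ne0$, we have $E(\theta)\ge c\theta^4$ on $[-\pi,\pi]$. So $\max\Phi'=h$ for $\delta=0$, while $\Phi'(0)>h$ for $\delta\ne0$. The law of $M$ does not depend on $m$, and Theorem~\ref{thm:first} gives the assertion on the endpoint.

\step{1} \textit{The critical window.}
Put $\delta=-k(k^2-1)\tau/(24W^3)$, and first fix $\tau$. By \eqref{eq:multi},
\[
 P_n(u)=\frac{h-\Phi'(u/W)}W\longrightarrow u^4+\tau u .
\]
For real $|u|\le\pi W$ and $0\le y\le2$, we have $P_n(u)\ge cu^4-C(1+|u|)$ and $P_n''(u-\ii y)=O(1+u^2)$. Proposition~\ref{prop:edge} applies, and
\begin{equation}\label{eq:window}
 \PP_t(\lambda_1\le h+sW)\longrightarrow F_{u^4+\tau u}(s).
\end{equation}

\step{2} \textit{Domination.}
For every $\delta\in[-\pi,\pi]$ there is a point $\theta_\delta$ with $|\theta_\delta|\le C|\delta|^{1/3}$ and $\Phi'(\theta_\delta)\ge h+3d$, where $d=c\Lambda|\delta|^{4/3}$. Indeed, for small $\delta$ take a small constant times $\operatorname{sgn}(\delta)|\delta|^{1/3}$ in \eqref{eq:multi}, and otherwise take $\theta_\delta=0$.

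For $\theta=O(|\delta|^{1/3})$ and $j=2,3,4$ we have $|\Phi^{(j)}(\theta)|\le C\Lambda|\delta|^{(5-j)/3}$. The same bound holds everywhere for $j=5$. As $\Lambda|\delta|^{5/3}\asymp|\tau|^{5/3}$, these bounds say that $|\Phi^{(j)}|\le Cd^j|\tau|^{-5(j-1)/3}$. For $|\tau|$ above a fixed constant, Taylor's formula shows that Lemma~\ref{lem:reach} applies with $H=\Phi'(\theta_\delta)$ and with $U$ an arc of length $c'|\delta|^{1/3}$ about $\theta_\delta$, where $c'$ is a small constant. Here $d\asymp W|\tau|^{4/3}$ and $d|U|\asymp|\tau|^{5/3}$. Thus, uniformly in large $m$,
\begin{equation}\label{eq:dominate}
 \PP_t\bigl(\lambda_1\le h+c|\tau|^{4/3}W\bigr)\le C|\tau|^{-5/3}.
\end{equation}

\step{3} \textit{The column.}
Put $f_s=\min\{1,\exp(-(\lambda_1-h-sW)/\sqrt W)\}$. By \eqref{eq:window} and the continuity of its limit, $\EE_tf_s\to F_{u^4+\tau u}(s)$. By \eqref{eq:dominate}, $\EE_tf_s\le C(1+|\tau|)^{-5/3}$, locally uniformly in $s$. The law of $\delta$ is $k(k^2-1)\,\dd\tau/(48\pi W^3)$. By dominated convergence, $W^3\bar\EE_\mu f_s$ tends to the expression in the theorem, which is finite and continuous in $s$. It is positive because $F_P>0$ (Appendix~\ref{app:airy}).

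By Lemma~\ref{lem:relative}, used with $\sqrt W$ in place of $W$, the quantity $W^3\EE_\mu f_s$ has the same limit. It remains to note that, for every $\varepsilon>0$,
\[
 f_{s-\varepsilon}-e^{-\varepsilon\sqrt W}\le\mathbf 1\{\lambda_1\le h+sW\}\le f_s .\qedhere
\]
\end{proof}

\appendix
\section{Deformed Higher Airy Functions}\label{app:airy}

Let $P$ be a real polynomial of positive even degree with positive leading coefficient. Define
\begin{gather*}
 \Ai_P(x)=\frac1{2\pi}\int_{\RR-\ii}\exp\Bigl(-\ii\int_0^uP-\ii xu\Bigr)\dd u,\qquad
 K_P(x,y)=\int_0^\infty\Ai_P(x+z)\overline{\Ai_P(y+z)}\,\dd z,\\
 F_P(s)=\det(1-K_P)_{L^2(s,\infty)} .
\end{gather*}
For $P=u^p$ these are the $p$-Airy function, the $p$-Airy kernel and the degree-$p$ Tracy--Widom distribution \cite{LMS,BBW,AK}. Deformations by even polynomials are studied in \cite{CCG}.

The Fourier transform of $\Ai_P$ has modulus one, so $K_P$ is an orthogonal projection on $L^2(\RR)$. Its range consists of entire functions, and no non-zero element of the range is supported in $(s,\infty)$. Hence $F_P(s)>0$.

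The next proposition adapts the edge analysis of \cite{Mat,BBW,AK} to complex Miwa variables and to deformed critical points.

\begin{proposition}\label{prop:edge}
Consider a sequence of finitely supported Miwa variables, and real sequences $\theta_0,h,W$ with $W\to\infty$ and $h/W\to\infty$. Suppose that
\[
 P_n(u)=\frac{h-\Phi'(\theta_0+u/W)}W
\]
converges to $P$ locally uniformly on $\mathbb C$, and that $\operatorname{Re}P_n(u-\ii y)\ge cu^2-C$ for real $|u|\le\pi W$ and $0\le y\le2$. Then, under $\PP_t$, the numbers of points of $(X(\lambda)-h)/W$ in finitely many intervals bounded from below converge jointly in law to those of the determinantal process with kernel $K_P$. In particular, $\PP_t(\lambda_1\le h+sW)\to F_P(s)$.
\end{proposition}

\begin{proof}
For $j\in\ZZ$ put $x_j=(j-h)/W$. Shifting the contour of the Fourier integral gives
\[
 We^{\ii j\theta_0-\ii\Phi(\theta_0)}J(j)=\frac1{2\pi}\int_{-\pi W-\ii y}^{\pi W-\ii y}\exp\Bigl(-\ii\int_0^uP_n-\ii x_ju\Bigr)\dd u .
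\]
For $y=1,2$, the integrand is bounded by $Ce^{-c(\operatorname{Re}u)^2-yx_j}$. By dominated convergence, the left-hand side equals $\Ai_P(x_j)+o(1)$ uniformly for bounded $x_j$, and it is $O(e^{-x_j})$ for all $j$. The sum \eqref{eq:K} is then a Riemann sum, and
\[
 We^{\ii(a-b)\theta_0}K(a,b)=K_P(x_a,x_b)+o(1),\qquad W|K(a,b)|\le Ce^{-x_a-x_b},
\]
the first statement being uniform for bounded $x_a,x_b$.

For $\kappa=2$, use the circles $|z|=e^{2/W}$ and $|w|=e^{1/W}$ in \eqref{eq:Ktilde}, with the same bound on each wave function. The factor $(z-w)/(z+w)$ is $O(W)$ everywhere. It is $O(1)$ when both arguments are within $\frac12$ of $\theta_0$, and the rest of the contours contributes $O(We^{-cW^2})$. Hence $W|\widetilde K(a,b)|\le C_sW^{-1}e^{-x_a-x_b}$ for $x_a,x_b\ge s$.

It follows that $W^r\rho_t(a_1,\dots,a_r)=\det[K_P(x_{a_i},x_{a_j})]+o(1)$ for bounded $x_{a_i}$. For $x_{a_i}\ge s$, Hadamard's inequality bounds this Pfaffian by $C_s^rr^{r/2}\prod_ie^{-2x_{a_i}}$. The joint generating function of the numbers of points is a series in the correlation functions with coefficients $1/r!$. It therefore converges, by dominated convergence, to the corresponding Fredholm determinant of $K_P$.
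\end{proof}

\begin{thebibliography}{DJKM}

\bibitem[AK]{AK} H.~Aida and T.~Kimura, \emph{Multicritical scaling limit of shifted Schur measure}, arXiv:2605.15744.

\bibitem[BBW]{BBW} D.~Betea, J.~Bouttier and H.~Walsh, \emph{Multicritical Schur measures and higher-order analogues of the Tracy--Widom distribution}, Math. Phys. Anal. Geom. \textbf{27} (2024).

\bibitem[BDJ]{BDJ} J.~Baik, P.~Deift and K.~Johansson, \emph{On the distribution of the length of the longest increasing subsequence of random permutations}, J. Amer. Math. Soc. \textbf{12} (1999).

\bibitem[BGHS]{BGHS} S.~Bravyi, D.~Gosset, V.~Havlicek and L.~Schatzki, \emph{Classical and quantum algorithms for characters of the symmetric group}, arXiv:2501.12579.

\bibitem[BOO]{BOO} A.~Borodin, A.~Okounkov and G.~Olshanski, \emph{Asymptotics of Plancherel measures for symmetric groups}, J. Amer. Math. Soc. \textbf{13} (2000).

\bibitem[CCG]{CCG} M.~Cafasso, T.~Claeys and M.~Girotti, \emph{Fredholm determinant solutions of the Painlev\'e II hierarchy and gap probabilities of determinantal point processes}, Int. Math. Res. Not. (2021).

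\bibitem[DJKM]{DJKM} E.~Date, M.~Jimbo, M.~Kashiwara and T.~Miwa, \emph{Transformation groups for soliton equations IV}, Physica D \textbf{4} (1982).

\bibitem[DS]{DS} P.~Diaconis and M.~Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. \textbf{31A} (1994).

\bibitem[Du]{Du} R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem[Iv]{Iv} V.~Ivanov, \emph{Plancherel measure on shifted Young diagrams}, Amer. Math. Soc. Transl. Ser.~2 \textbf{217} (2006).

\bibitem[Jo98]{Jo98} K.~Johansson, \emph{The longest increasing subsequence in a random permutation and a unitary random matrix model}, Math. Res. Lett. \textbf{5} (1998).

\bibitem[Jo01]{Jo01} K.~Johansson, \emph{Discrete orthogonal polynomial ensembles and the Plancherel measure}, Ann. of Math. \textbf{153} (2001).

\bibitem[JY]{JY} J.~Javanainen and S.~M. Yoo, \emph{Quantum phase of a Bose--Einstein condensate with an arbitrary number of atoms}, Phys. Rev. Lett. \textbf{76} (1996).

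\bibitem[KZ]{KZ} T.~Kimura and A.~Zahabi, \emph{Universal edge scaling in random partitions}, Lett. Math. Phys. \textbf{111} (2021).

\bibitem[LMS]{LMS} P.~Le Doussal, S.~N. Majumdar and G.~Schehr, \emph{Multicritical edge statistics for the momenta of fermions in nonharmonic traps}, Phys. Rev. Lett. \textbf{121} (2018).

\bibitem[LS]{LS} B.~F. Logan and L.~A. Shepp, \emph{A variational problem for random Young tableaux}, Adv. Math. \textbf{26} (1977).

\bibitem[Mac]{Mac} I.~G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem[Mat]{Mat} S.~Matsumoto, \emph{Correlation functions of the shifted Schur measure}, J. Math. Soc. Japan \textbf{57} (2005).

\bibitem[Mo]{Moll} A.~Moll, \emph{Gaussian asymptotics of Jack measures on partitions from weighted enumeration of ribbon paths}, arXiv:2010.13258.

\bibitem[Mu]{Mur} S.~Murthy, \emph{Unitary matrix models, free fermion ensembles, and the giant graviton expansion}, arXiv:2202.06897.

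\bibitem[Ok01]{Ok01} A.~Okounkov, \emph{Infinite wedge and random partitions}, Selecta Math. \textbf{7} (2001).

\bibitem[Ok03]{Ok03} A.~Okounkov, \emph{The uses of random partitions}, XIVth International Congress on Mathematical Physics, World Scientific, 2005.

\bibitem[Ra]{Ra} E.~M. Rains, \emph{Increasing subsequences and the classical groups}, Electron. J. Combin. \textbf{5} (1998).

\bibitem[Sz]{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem[TW]{TW} C.~A. Tracy and H.~Widom, \emph{A limit theorem for shifted Schur measures}, Duke Math. J. \textbf{123} (2004).

\bibitem[Ve]{Ve} A.~M. Vershik, \emph{Statistical mechanics of combinatorial partitions, and their limit shapes}, Funct. Anal. Appl. \textbf{30} (1996).

\bibitem[VK]{VK} A.~M. Vershik and S.~V. Kerov, \emph{Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux}, Soviet Math. Dokl. \textbf{18} (1977).

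\bibitem[WL]{WL} Z.-L. Wang and S.-H. Li, \emph{BKP hierarchy and Pfaffian point process}, Nuclear Phys. B \textbf{939} (2019).

\end{thebibliography}

\end{document}
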